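# The Price of Stochastic Equicontinuity for Nuisance Regressions in Bayesian Semi-Parametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-fitting justifies the Bayesian bootstrap from convergence rates alone, whereas the classical theory also requires stochastic equicontinuity. We determine how much weaker the first set of assumptions is. We treat bounded nuisance regressions with sub-Gaussian errors, when the covariate law has a bounded density relative to a known reference law. Any learner that converges at rate $o_P(N^{-1/4})$ in a reference regression model can be converted into a stochastically equicontinuous estimator with the same property. If its rate is $N^{-a}$ with $a\le1/4$, every exponent below $a/(2-4a)$ can be retained. On Hölder balls with Gaussian errors no larger exponent is possible. For Lipschitz, orthogonal linear scores, this gives a valid Bayesian bootstrap without sample-splitting whenever the retained rates control the bias. We also show that a summable form of the $N^{-1/4}$ condition, for learners that may know the covariate law, characterizes bounded pre-Gaussian, Donsker and uniform Donsker classes. The conversion is not computationally efficient.

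## 1 Introduction

Let $O_1,\ldots,O_N$ be i.i.d. with law $P$. Let the parameter of interest $\theta_0\in\mathbb R^p$ be identified by $\mathbb E\,m(O;\theta_0,h_0)=0$, where $h_0$ is an unknown function. Given an estimator $\hat h$, the Bayesian bootstrap (Rubin, 1981) produces a draw $\hat\theta_{N,BB}$ as the root of

$$\sum_{i=1}^N w_{iN}\,m(O_i;\theta,\hat h)=0,\qquad (w_{1N},\ldots,w_{NN})\sim\mathrm{Dir}(1,\ldots,1).\tag{1}$$

Write $\hat\theta_N$ for the root with equal weights. Credible intervals are asymptotically calibrated when, for a common nonsingular $\Sigma$,

$$\sqrt N(\hat\theta_N-\theta_0)\to\mathcal N(0,\Sigma),\qquad \sqrt N(\hat\theta_{N,BB}-\hat\theta_N)\mid O_1,\ldots,O_N\to\mathcal N(0,\Sigma),\tag{2}$$

the second convergence holding in probability. This is the Bayesian/frequentist duality.

There are two standard routes to (2), and both require $\hat h$ to converge quickly. The classical route uses the whole sample and also assumes stochastic equicontinuity, usually through a Donsker condition. Sabbagh and Stephens (2026) remove that assumption by cross-fitting, following Chernozhukov et al. (2018).

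Cross-fitting certainly permits more estimators. It is less clear that it permits more *models*, because the existence of a fast estimator already restricts the complexity of the problem. We therefore ask: if some learner attains a given rate, what rate can be attained subject to stochastic equicontinuity?

We answer this for bounded regression functions with sub-Gaussian errors. The learner's rate is assumed to hold in a reference model, and the true covariate law must have a bounded density relative to the reference one. The answer is governed by

$$\psi(a)=\min\Big\{a,\ \frac{a}{2-4a}\Big\},\qquad 0<a<\tfrac12,\tag{3}$$

whose two branches meet at $a=1/4$.

- Any learner can be converted into a stochastically equicontinuous one. The conversion preserves the rate $o_P(N^{-1/4})$, and turns the rate $N^{-a}$ into $N^{-b}$ for any chosen $b<\psi(a)$ (Theorem 1). It uses no function class, entropy bound or stability property.
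- For every $a$, the exponent $\psi(a)$ cannot be exceeded by any stochastically equicontinuous estimator on a suitable Hölder ball with Gaussian errors (Theorem 2).
- For Lipschitz linear scores with two nuisance regressions, the product rule $a_1+a_2>1/2$ of cross-fitting has the full-sample counterpart $\psi(a_1)+\psi(a_2)>1/2$ (Theorem 3).
- A bounded class is pre-Gaussian exactly when it can be learned at a summable version of the $N^{-1/4}$ rate, with the covariate law known. The same condition under empirical covariate laws is the Donsker property (Theorem 4).

Section 2 reviews earlier work. Section 3 gives the construction and results, and Section 4 applies them to the partially linear model. Proofs are in the Appendix.

## 2 Bootstrap consistency under existing assumptions

Let $\mathbb P_N$ be the empirical measure, $\mathbb G_N=\sqrt N(\mathbb P_N-P)$ and $m_h=m(\cdot;\theta_0,h)$. Both routes start from

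$$\sqrt N\,\mathbb P_Nm_{\hat h}=\mathbb G_Nm_{h_0}+\mathbb G_N(m_{\hat h}-m_{h_0})+\sqrt N\,Pm_{\hat h}.\tag{4}$$

For a Neyman orthogonal score the last term is of second order, and a rate condition makes it vanish. The routes differ in the middle term. Andrews (1994) and Newey (1994) control it by stochastic equicontinuity, and Yiu et al. (2025) use a similar condition for corrected posteriors. Cross-fitting controls it by independence. Lin and Han (2026) treat general bootstrap weights in that setting, and Fava (2026) treats cross-fitted scores that do not converge.

Splitting is known to be unnecessary under additional structure. Examples are sparsity (Belloni et al., 2014), algorithmic stability (Chen et al., 2022) and entropy bounds (Chen and Chiang, 2026). In the other direction, full-sample series estimators acquire a bias once they use about $\sqrt N$ terms (Newey and Robins, 2018; Cattaneo et al., 2019). Theorem 1 assumes no such structure. Theorem 2 shows that a $\sqrt N$ barrier applies to every stochastically equicontinuous estimator.

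Rates and complexity are linked by the entropy bounds of Yang and Barron (1999). Combined with the entropy integral, such bounds show that a distribution-free minimax rate $N^{-1/4-\epsilon}$ forces the Donsker property. Conversely, least squares over a Donsker class has rate $o_P(N^{-1/4})$; see the argument in van der Laan (2017). These implications do not give an equivalence. In the Gaussian shift model, Pathak and Zhivotovskiy (2026) and Zadik (2026) relate Gaussian width to estimation risk integrated over the noise level. Proposition 3 is a localized counterpart of that relation for random-design regression.

## 3 Stochastic equicontinuity with an arbitrary learner

### 3.1 Setting

Let $X$ take values in a standard Borel space, let $\mathbb I$ be a compact interval, and let $\mathcal G$ be the set of measurable functions of $X$ with values in $\mathbb I$. We fix a Markov kernel $(\nu_u)_{u\in\mathbb I}$ of response distributions.

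**Assumption 1.** For some $\kappa>0$ and all $u,v\in\mathbb I$ and $\lambda\in\mathbb R$,

$$\mathrm{KL}(\nu_u\Vert\nu_v)\le\kappa(u-v)^2,\qquad\int e^{\lambda(y-u)}\,d\nu_u(y)\le e^{\kappa\lambda^2}.$$

This holds for Normal responses of fixed variance, and for Bernoulli responses when $\mathbb I\subset(0,1)$. It is in force throughout. In Propositions 1–3, constants $C$ depend only on $\kappa$ and the length $|\mathbb I|$.

For a covariate law $Q$ and $f\in\mathcal G$, the *reference model* $P_{Q,f}$ draws $X\sim Q$ and $Y\mid X\sim\nu_{f(X)}$. A law $P$ of $(X,Y)$ is *admissible for $f$* if its covariate law has a bounded density relative to $Q$ and

$$\mathbb E\big[e^{\lambda\{Y-f(X)\}}\mid X\big]\le e^{\kappa\lambda^2}\qquad(\lambda\in\mathbb R).\tag{5}$$

In particular $P_{Q,f}$ is admissible. We write $\|\cdot\|_Q$ and $\|\cdot\|_P$ for $L^2$ norms.

A *learner* is a sequence of jointly measurable $\mathcal G$-valued estimators, which may use an independent random seed. Classes over which we take suprema are pointwise separable, measurably in the seed where relevant.

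**Definition 1.** A learner $\hat f_N$ is *stochastically equicontinuous* at $(P,f)$ if there are sets $H_N\subset\mathcal G$ such that $\Pr(\hat f_N\in H_N)\to1$ and

$$\omega_N(H_N):=\mathbb E\sup_{h\in H_N}\Big|N^{-1/2}\sum_{i=1}^N\varepsilon_i(h-f)(X_i)\Big|\to0.$$

Here the $\varepsilon_i$ are independent random signs. The sets may depend on $P$, $f$ and the seed, but not on the data.

For sets shrinking to $f$ in $L^2(P)$, symmetrization shows that this is equivalent to $\mathbb E\sup_{H_N}|\mathbb G_N(h-f)|\to0$. It holds for any consistent estimator that lies in a Donsker class with probability tending to one (van der Vaart and Wellner, 1996, Section 2.3). That class may depend on $f$.

### 3.2 Algorithm

A *code* is a countable set $\mathcal D\subset\mathcal G$ with finite lengths $\Delta(g)$ satisfying $\sum_g e^{-\Delta(g)}=1$. Following Barron and Cover (1991), we measure how well it describes $f$ by

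$$r_Q(f,t)=\inf_{g\in\mathcal D}\big\{\|g-f\|_Q^2+\Delta(g)/t\big\},$$

and define $r_P$ in the same way. The algorithm first extracts a code from the learner by running it on its own simulated output. Only the last step uses the data.

**Algorithm 1.** *Conversion of a learner $\tilde f_n$, given $Q$ and a temperature $t>0$:*

1. Let $g_{-1}\in\mathcal G$ be constant. For $j\ge0$, let $g_j$ be the output of the learner on a fresh sample of size $2^j$ from $P_{Q,g_{j-1}}$, with a fresh seed. Denote the law of $g_j$ by $\Pi_j$.
2. For integers $j\ge0$ and $l\ge1$, put $\delta_{jl}=(l2^{-j})^{1/2}$. Let $\mathcal D_{jl}$ be a maximal subset of
$$\big\{f\in\mathcal G:\ \Pi_j(\|g-f\|_Q\le\delta_{jl})\ge e^{-l}\big\}$$
with pairwise distances greater than $2\delta_{jl}$. Give each of its elements weight $2^{-j-l-1}e^{-l}$.
3. Let $\mathcal D=\bigcup_{j,l}\mathcal D_{jl}$, and let $e^{-\Delta(g)}$ be the total weight of $g$, normalized to sum to one.
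4. Draw independent standard exponential variables $(\zeta_g)_{g\in\mathcal D}$. These form the seed.
5. Output
$$\hat f_N=\arg\min_{g\in\mathcal D}\big[\,t\,\mathbb P_N\{Y-g(X)\}^2+\Delta(g)+\log\zeta_g\,\big].\tag{6}$$

### 3.3 Results for a single nuisance regression

Let $\rho_j(Q,f)$ be the smallest median of $\|\tilde f_{2^j}-f\|_Q$ under $P_{Q,f}$. The first proposition says that the code describes $f$ well wherever the learner estimates it well.

**Proposition 1.** *For any learner, Steps 1–3 define a code such that, for every $f\in\mathcal G$ and $j\ge0$,*

$$r_Q(f,2^j)\le C\,2^{-j}\sum_{i=0}^j\big\{1+2^i\rho_i(Q,f)^2\big\}.$$

The second says that (6) is likely to fall in a short list that does not depend on the data. Put $c_0=(32\kappa+4|\mathbb I|^2)^{-1}$.

**Proposition 2.** *Take any code, let $P$ satisfy (5) with $f\in\mathcal G$, and let $0<t\le c_0N$. Write $r=r_P(f,t)$. Then (6) satisfies $\mathbb E\|\hat f_N-f\|_P^2\le2r$. For every $M\ge1$ there is a finite set $H$, depending on the seed but not on the data, such that*

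$$\Pr(\hat f_N\notin H)\le\frac CM,\qquad \sup_{h\in H}\|h-f\|_P^2\le Mr,\qquad\log|H|\le M\Big(1+\frac{t^2r}N\Big).$$

*Moreover,*

$$\omega_N(H)\le CM\Big(\sqrt r+\frac{1+tr}{\sqrt N}\Big).\tag{7}$$

Combining the two propositions gives the following.

**Theorem 1.** *Fix any learner $\tilde f_n$ and a law $Q$, and let $\hat f_N$ be given by Algorithm 1. The following hold for every $f\in\mathcal G$ and every $P$ admissible for $f$.*

1. *Take $t=c_0N$. If $\|\tilde f_n-f\|_Q=o_P(n^{-1/4})$ under $P_{Q,f}$, then $\|\hat f_N-f\|_P=o_P(N^{-1/4})$ under $P$, and $\hat f_N$ is stochastically equicontinuous at $(P,f)$.*
2. *Let $0<b\le a<1/2$ with $b<a/(2-4a)$, and take $t=c_0N^{b/a}$. If $\|\tilde f_n-f\|_Q=O_P(n^{-a})$ under $P_{Q,f}$, then $\|\hat f_N-f\|_P=O_P(N^{-b})$ under $P$, and $\hat f_N$ is stochastically equicontinuous at $(P,f)$.*

For $a>1/4$ we may take $b=a$, so nothing is lost. For $a<1/4$ the exponent falls, and the next theorem shows that it must. Recall that a Hölder ball of order $s$ on $[0,1]^d$ can be learned at rate $n^{-s/(2s+d)}$ (Györfi et al., 2002).

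**Theorem 2.** *Let $Q$ be uniform on $[0,1]^d$, $\nu_u=\mathcal N(u,1)$ and $\mathbb I=[-1,1]$. Let $\mathcal F$ be the unit Hölder ball of order $s>0$, put $a=s/(2s+d)$, and let $b>\psi(a)$. There is a prior on $\mathcal F$ with the following property. For every learner $\hat f_N$ and almost every $f$, the learner does not both have error $O_P(N^{-b})$ and satisfy Definition 1 at $(P_{Q,f},f)$.*

**Notes:**

1. On Hölder balls the threshold exponent under stochastic equicontinuity is therefore
$$\min\Big\{\frac{s}{2s+d},\ \frac{s}{2d}\Big\}.$$
Both theorems concern a fixed true function, and neither assumes uniformity in $f$.
2. Proposition 2 is non-asymptotic, so it also applies to models that grow with $N$. Suppose a model has a $\delta_N$-net in $L^2(P)$ of log-cardinality $V_N$, with $1\le V_N\le c_0N\delta_N^2$ and $\delta_N\to0$. Uniform weights and $t=V_N/\delta_N^2$ give rate $\delta_N$, and give equicontinuity whenever $V_N=o(\sqrt N)$. A union bound over the whole net would need $\delta_N^2V_N\to0$, which fails at every accuracy when the entropy is of order $\delta^{-2}$ or larger.
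3. The gain comes from the random penalty. Given the data, (6) is a draw from a tempered posterior. With the seed held fixed, most data sets lead to the same small part of the net.
4. Several ingredients are borrowed. Turning an estimator into a code is an idea found in Barron and Hengartner (1998) and Yang and Barron (1999). The risk bound for tempered posteriors is of the type in Zhang (2006), and comparison with a population version is the localization of Catoni (2007). The exponential race is the representation of Li and El Gamal (2018). Shared randomness is used in a similar way for replicability by Bun et al. (2023).

### 3.4 Results for linear scores

As in Sabbagh and Stephens (2026), let $m(O;\theta,h)=A(O;h)\theta+B(O;h)$. We take a nuisance parameter with two components.

**Assumption 2.** The observation $O$ includes $(X,Y_1,Y_2)$, and $h_0=(f_1,f_2)$, where the law of $(X,Y_k)$ is admissible for $f_k$. Each component may have its own interval and response family.

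**Assumption 3.** $A(O;h_0)$ and $B(O;h_0)$ are square integrable, and $M_{\theta_0}=\mathbb EA(O;h_0)$ is invertible. For all $h$ with values in these intervals,

$$\|A(O;h)-A(O;h_0)\|+\|B(O;h)-B(O;h_0)\|\le\Lambda(O)\,\|h(X)-h_0(X)\|,$$

where $\mathbb E(e^{c\Lambda}\mid X)$ is bounded for some $c>0$.

**Theorem 3.** *Let Assumptions 1–3 hold, and write $\delta_k=\|h_k-f_k\|_P$. Suppose that two learners, evaluated in the reference models $P_{Q,f_k}$, satisfy one of the following for some constant $C$.*

1. *Both have error $o_P(n^{-1/4})$, and $\|Pm_h\|\le C(\delta_1+\delta_2)^2$.*
2. *They have errors $O_P(n^{-a_k})$ with $0<a_2\le a_1<1/2$ and $\psi(a_1)+\psi(a_2)>1/2$, and $\|Pm_h\|\le C\delta_1(\delta_1+\delta_2)$.*

*Compute both components of $\hat h$ by Algorithm 1 from all $N$ observations. Use the temperatures of Theorem 1, taking $b_1=a_1$ and $b_2\in(1/2-a_1,\psi(a_2))$ in the second case. Then the Bayesian bootstrap (1), applied to the same observations, satisfies (2) with*

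$$\Sigma=M_{\theta_0}^{-1}\,P(m_{h_0}m_{h_0}^\top)\,M_{\theta_0}^{-\top}.$$

### 3.5 The rate condition and Donsker classes

We now turn from the estimator to the model. The $N^{-1/4}$ condition makes the terms $2^{j/2}\rho_j^2$ tend to zero. Asking for them to be summable leads exactly to the classical empirical process conditions. For $\mathcal F\subset\mathcal G$, define

$$T_Q(J)=\inf_{\text{learners}}\ \sup_{f\in\mathcal F}\ \sum_{j\ge J}2^{j/2}\rho_j(Q,f)^2 .$$

The learner may depend on $Q$ and need not take values in $\mathcal F$. Let $W_Q$ be the isonormal Gaussian process on $L^2(Q)$, and put

$$w_Q(\delta)=\mathbb E\sup_{f,f'\in\mathcal F:\,\|f-f'\|_Q\le\delta}W_Q(f-f'),\qquad w_Q=w_Q(|\mathbb I|).$$

**Proposition 3.** *For all $\mathcal F$, $Q$, integers $J\ge0$ and $\delta>0$,*

$$w_Q(\delta)\le C\big\{T_Q(J)+2^{-J}+4^J\delta^2\big\},\qquad T_Q(J)\le C\big\{w_Q(\delta)+2^{-J/2}(1+w_Q^2/\delta^2)\big\}.$$

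**Theorem 4.** *Let $\mathcal F\subset\mathcal G$ be pointwise separable, and let $Q_N$ be the empirical law of $N$ independent draws from $Q$.*

1. *$\mathcal F$ is $Q$-pre-Gaussian if and only if $T_Q(J)\to0$.*
2. *$\mathcal F$ is $Q$-Donsker if and only if $\lim_{J}\limsup_N\Pr^*\{T_{Q_N}(J)>\epsilon\}=0$ for every $\epsilon>0$.*
3. *$\mathcal F$ is uniformly Donsker if and only if $\sup_QT_Q(J)\to0$, the supremum being over finitely supported laws.*

The laws $Q_N$ are the covariate laws of the classical bootstrap. Thus the Donsker property is the summable rate condition imposed on the bootstrap population.

In particular, a rate $O\{n^{-1/4}(\log n)^{-\gamma}\}$ that holds uniformly in $Q$ and $f$ forces the uniform Donsker property when $\gamma>1/2$. An example in Appendix A.6 shows that this fails for $\gamma=1/2$.

## 4 The partially linear model

Consider $Y=\theta_0Z+g_0(X)+U$ with $\mathbb E(U\mid X,Z)=0$. Put $e_0=\mathbb E(Z\mid X)$ and $k_0=\mathbb E(Y\mid X)$. The score of Robinson (1988) and its bias are

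$$m(O;\theta,h)=\big[Y-k(X)-\theta\{Z-e(X)\}\big]\{Z-e(X)\},$$

$$Pm_h=P\{(k-k_0)(e-e_0)\}-\theta_0\|e-e_0\|_P^2 .$$

Suppose that Assumption 2 holds with $h_0=(e_0,k_0)$ and that $\mathbb E\,\mathrm{Var}(Z\mid X)>0$. Then Assumption 3 holds with $\Lambda=C(1+|Y|+|Z|)$, and so do both bias bounds in Theorem 3. Table 1 compares the two routes.

| Exponent $a_2$ for $k_0$ | $1/4$ | $1/5$ | $1/6$ | $1/10$ |
|---|---|---|---|---|
| Corresponding Hölder ratio $s/d$ | $1/2$ | $1/3$ | $1/4$ | $1/8$ |
| Cross-fitting: $a_1$ must exceed | $1/4$ | $3/10$ | $1/3$ | $2/5$ |
| Equicontinuity: $a_1$ must exceed | $1/4$ | $1/3$ | $3/8$ | $7/16$ |

*Table 1: The exponent $a_1$ for $e_0$ required by the product rule on each route.*

For a model that separates the routes, let $X$ be uniform on $[0,1]^d$ and $\theta_0=0$. Let $U$ and $Z-e_0(X)$ be standard Normal, independent of each other and of $X$. Let $e_0$ and $k_0$ range over Hölder balls of orders $3d$ and $d/8$. The usual exponents are $3/7$ and $1/10$. Their sum exceeds $1/2$, so cross-fitting applies.

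By Theorem 2, exponents attained throughout this model by stochastically equicontinuous estimators sum to at most $3/7+1/16<1/2$. This remains true if each estimator uses both responses: fix the other regression function and treat its noise as part of the seed.

## 5 Conclusion

In the regression setting studied here, stochastic equicontinuity costs nothing for a nuisance function that can be learned faster than $N^{-1/4}$. For slower rates it reduces the attainable exponent from $a$ to $a/(2-4a)$ in the worst case. Cross-fitting therefore covers additional models through the product rule, where a fast estimator compensates for a slow one.

The results have several limits. Algorithm 1 requires a reference covariate law and a search over a very large code, so it does not justify using an unmodified random forest without splitting. The sets $H_N$ in Theorem 1 vary with $N$, and we do not claim that their union is Donsker. Theorem 2 rules out the equicontinuity assumption, but not every other argument for a full-sample procedure. The endpoint $b=a/(2-4a)$ for $a\le1/4$ is not settled here.

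## Appendix A Technical Details

### A.1 Proof of Proposition 1

The closed balls of radius $\delta_{jl}$ around points of $\mathcal D_{jl}$ are disjoint, and each has $\Pi_j$-mass at least $e^{-l}$. Hence $|\mathcal D_{jl}|\le e^l$. The weights therefore sum to at most one, and after normalization

$$\Delta(g)\le2l+j+1\qquad(g\in\mathcal D_{jl}).$$

Fix $f$, write $\rho_i=\rho_i(Q,f)$, and put $\rho_{-1}=|\mathbb I|$. For probability measures $\mu,\mu'$ and an event $E$, the data processing inequality gives

$$\mathrm{KL}(\mu\Vert\mu')\ge\mu(E)\log\{1/\mu'(E)\}-\log2 .$$

Apply this to samples of size $2^i$ from $P_{Q,f}$ and $P_{Q,g}$, together with the seed. Let $E$ be the event that the learner's output is within $\rho_i$ of $f$. Then $\mu(E)\ge1/2$, and the divergence is at most $\kappa2^i\|g-f\|_Q^2$. Consequently, whenever $\|g_{i-1}-f\|_Q\le\rho_{i-1}$,

$$\Pr\big(\|g_i-f\|_Q\le\rho_i\mid g_{-1},\ldots,g_{i-1}\big)\ge\tfrac14\exp\big(-2\kappa2^i\rho_{i-1}^2\big).$$

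Multiplying these bounds gives $\Pi_j(\|g-f\|_Q\le\rho_j)\ge e^{-L_j}$, where

$$L_j=\sum_{i=0}^j\big(2\kappa2^i\rho_{i-1}^2+\log4\big).$$

Take $l=\lceil\max(L_j,2^j\rho_j^2)\rceil$. Then $f$ belongs to the set in Step 2, so by maximality it lies within $2\delta_{jl}$ of $\mathcal D_{jl}$. Thus $r_Q(f,2^j)\le2^{-j}(6l+j+1)$, which gives the stated bound. ∎

### A.2 Proofs of Proposition 2 and Theorem 1

*An exponential bound.* Put $U=Y-f(X)$, $D_g=(g-f)(X)$, $d_g=\|g-f\|_P$ and

$$Z_g=d_g^2-\mathbb P_N(D_g^2-2UD_g).$$

Then $\mathbb EZ_g=0$, and $\sup_g|Z_g|$ is integrable. Let $c_1=4\kappa+|\mathbb I|^2/2$, so that $c_0=1/(8c_1)$. For $0\le\lambda\le1/(4\kappa)$, condition (5) and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give

$$\mathbb Ee^{\lambda(d_g^2-D_g^2+2UD_g)}\le e^{\lambda d_g^2}\,\mathbb Ee^{-(\lambda-4\kappa\lambda^2)D_g^2}\le e^{c_1\lambda^2d_g^2}.$$

Taking $\lambda=2t/N$, we obtain

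$$\mathbb E\exp\big(2tZ_g-4c_1t^2d_g^2/N\big)\le1.\tag{8}$$

*Risk and information.* Define probability measures on $\mathcal D$ by

$$\pi(g)\propto e^{-\Delta(g)-td_g^2},\qquad\hat\pi(g)\propto\pi(g)\,e^{tZ_g}.$$

Only $\hat\pi$ depends on the data. The estimator (6) minimizes $\zeta_g/\hat\pi(g)$. Given the data, these are independent exponential variables whose rates sum to one. The minimum is therefore attained almost surely, it is standard exponential, and the minimizer has law $\hat\pi$.

Write

$$R=\mathbb E\sum_g\hat\pi(g)d_g^2,\qquad S=\mathbb E\sum_g\hat\pi(g)Z_g,\qquad K=\mathbb E\,\mathrm{KL}(\hat\pi\Vert\pi).$$

By Jensen's inequality,

$$K=tS-\mathbb E\log\sum_g\pi(g)e^{tZ_g}\le tS.$$

The variational formula for relative entropy and (8) give $2tS-4c_1t^2R/N\le K$. Hence

$$K\le tS\le4c_1t^2R/N\le tR/2.\tag{9}$$

The measure $\hat\pi$ minimizes $t\sum_g\mu(g)(d_g^2-Z_g)+\mathrm{KL}(\mu\Vert e^{-\Delta})$ over probability measures $\mu$. Comparing it with a fixed point mass and taking expectations gives $R\le S+r$. By (9),

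$$R\le2r,\qquad K\le8c_1t^2r/N.$$

*The list.* Put $L=M(1+t^2r/N)$ and

$$H'=\{g\in\mathcal D:\ d_g^2\le Mr,\ \ \zeta_g\le e^{L/2}\pi(g)\}.$$

This set does not depend on the data, and $\mathbb E|H'|\le e^{L/2}$. Let $H=H'$ if $|H'|\le e^L$, and let $H$ be empty otherwise; a supremum over the empty set is zero. Then $\Pr(H\ne H')\le e^{-L/2}\le2/M$. Also $\Pr(d_{\hat f_N}^2>Mr)\le2/M$.

For the remaining condition, write

$$\log\frac{\zeta_{\hat f_N}}{\pi(\hat f_N)}=\log\frac{\zeta_{\hat f_N}}{\hat\pi(\hat f_N)}+\log\frac{\hat\pi(\hat f_N)}{\pi(\hat f_N)}.$$

The positive part of the first term has mean at most one. That of the second has mean at most $K+1$, because $\sum_g\hat\pi(g)\log_+\{\pi(g)/\hat\pi(g)\}\le1$. The left side therefore exceeds $L/2$ with probability at most $2(K+2)/L\le C/M$. This proves the claims about $H$.

*Equicontinuity.* We use the maximal form of Bernstein's inequality (van der Vaart and Wellner, 1996, Lemmas 2.2.10 and 2.2.11). For at most $e^L$ functions $u$, with $L\ge1$ and $P|u|^k\le k!\,c^k\delta^2$ for all $k\ge2$, it gives

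$$\mathbb E\max_u|\mathbb G_Nu|\le C_c\big(\delta\sqrt L+L/\sqrt N\big).\tag{10}$$

Condition on the seed and apply this to $u=\varepsilon(h-f)(X)$, with $\delta^2=Mr$. Since $t\le c_0N$, the result is (7). ∎

*Proof of Theorem 1.* Admissibility bounds $r_P(f,t)$ by a constant multiple of $r_Q(f,t)$, which is nonincreasing in $t$.

In the first case $2^{j/2}\rho_j^2\to0$, so Proposition 1 gives $r_Q(f,t)=o(t^{-1/2})$. Thus $r=o(N^{-1/2})$ and $tr=o(\sqrt N)$.

In the second case $\rho_j=O(2^{-aj})$, so $r_Q(f,t)=O(t^{-2a})$. Thus $r=O(N^{-2b})$ and $tr=O(N^{b(1-2a)/a})=o(\sqrt N)$.

In both cases, apply Proposition 2 with $M=M_N\to\infty$ sufficiently slowly. ∎

### A.3 Proof of Theorem 2

We may assume $b<1/2$. If $s<d/2$, choose $b'$ with $s/(2d)<b'<\min(a,b)$. If $s\ge d/2$, put $b'=a$. In both cases choose $b''\in(b',b)$.

*The prior.* Fix disjoint cubes $R_1,R_2,\ldots$ in $[0,1]^d$. For a sample size $N=N_j$ to be chosen below, divide $R_j$ into $D=\lceil N^{b'/s}\rceil^d$ equal cubical cells of side $u$. Let $\varphi\ge0$ be smooth, with compact support in the open unit cube and integral $\bar\varphi>0$. Let $\varphi_k$ be its copy on cell $k$, dilated without changing its height. On $R_j$ set

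$$f=\sum_{k=1}^Dv_k\varphi_k,\qquad|v_k|\le\tau:=cu^s,$$

and set $f=0$ outside all the cubes. The bumps have disjoint supports inside their cells, so $f\in\mathcal F$ for a small constant $c=c(s,d,\varphi)$.

All coefficients, in all cubes, are independent. Those in $R_j$ have density $p(v)=\tau^{-1}\cos^2\{\pi v/(2\tau)\}$ on $[-\tau,\tau]$. This density is familiar from the van Trees inequality (Gill and Levit, 1995).

Fix $j$ and condition on the coefficients outside $R_j$. The estimates that follow hold as $N\to\infty$ with $j$ fixed. They are uniform in those coefficients and in the learner, so the $N_j$ can be chosen increasing and without reference to the learner. We have $\tau\asymp N^{-b'}$ and $u^{-d}\asymp D$.

For a function $h$, let $v_k(h)$ be its average on cell $k$ divided by $\bar\varphi$. Then $v(f)=v$, and the Cauchy–Schwarz inequality gives

$$\|h-f\|_Q\le N^{-b''}\quad\Longrightarrow\quad\|v(h)-v\|\le\bar\varphi^{-1}u^{-d/2}N^{-b''}=o(\tau\sqrt D).\tag{11}$$

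*The case $s<d/2$.* Put $s_0=(Nu^d)^{-1/2}$. The choice of $b'$ gives

$$D/\sqrt N\to\infty,\qquad s_0/\tau\to0,\qquad\sqrt D\,s_0/\tau\to\infty .\tag{12}$$

Let $s_k^{-2}=\sum_i\varphi_k(X_i)^2$. Since $Nu^d$ grows polynomially, Chernoff's bound shows that all the $s_k$ are within constant factors of $s_0$ with probability tending to one. Given the covariates, the sufficient statistics for $v$ are

$$y_k=s_k^2\sum_i\varphi_k(X_i)Y_i=v_k+s_k\xi_k,$$

where the $\xi_k$ are independent standard Normal. If $s_k$ is infinite, let $\xi_k$ be an auxiliary independent standard Normal variable. Put $\sigma_k=\operatorname{sign}\xi_k$ and $\hat v=v(\hat f_N)$. Then

$$\langle\sigma,\hat v-v\rangle=\sum_ks_k|\xi_k|+\langle\sigma,\hat v-y\rangle.\tag{13}$$

The first term is at least a positive multiple of $Ds_0$, with probability tending to one. We show that an accurate estimator cannot cancel it, because the data reveal little about $\sigma$.

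Given the data and the seed, the $v_k$ are independent. Hence so are the signs $\sigma_k=\operatorname{sign}(y_k-v_k)$, whose conditional means $\mu_k$ depend only on $y_k$ and $s_k$. With $\phi$ the standard Normal density, put $q_\pm(y)=\int_0^\infty p(y\mp s_kz)\phi(z)\,dz$. Given the covariates,

$$\begin{aligned}\mathbb E\mu_k^2=\int\frac{(q_+-q_-)^2}{q_++q_-}&\le2\int_0^\infty\phi(z)\int\big\{\sqrt{p(y-s_kz)}-\sqrt{p(y+s_kz)}\big\}^2\,dy\,dz\\&\le4s_k^2\,\|(\sqrt p)'\|_2^2=\pi^2s_k^2/\tau^2 .\end{aligned}$$

The first inequality uses Cauchy–Schwarz and $(x-x')^2/(x+x')\le2(\sqrt x-\sqrt{x'})^2$.

Since $\hat v-y$ is determined by the data and the seed,

$$\mathbb E\big(\langle\sigma,\hat v-y\rangle^2\mid\text{data, seed}\big)\le(1+\|\mu\|^2)\,\|\hat v-y\|^2 .$$

By (12), it follows that $\langle\sigma,\hat v-y\rangle=\|\hat v-y\|\,O_P(\sqrt D\,s_0/\tau)$. Moreover $\|y-v\|=O_P(s_0\sqrt D)=o_P(\tau\sqrt D)$. On the event $\|\hat f_N-f\|_Q\le N^{-b''}$, (11) now shows that the last term of (13) is $o_P(Ds_0)$.

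Define

$$S_j(h)=\bar\varphi\,u^{d/2}\langle\sigma,v(h)-v\rangle .$$

Because $u^{d/2}Ds_0=D/\sqrt N\to\infty$, we can choose $N_j$ so large that $N_ju^d\ge1$ and the event

$$E_j=\big\{\|\hat f_{N_j}-f\|_Q\le N_j^{-b''},\ \ S_j(\hat f_{N_j})\le j\big\}$$

has probability at most $2^{-j}$ under the joint law of the prior, the data and the seed. Summing over $j$ shows that $\Pr_f(E_j)\to0$ for almost every $f$.

Fix such an $f$. Suppose that the error is $O_P(N^{-b})$, and that $\Pr(\hat f_N\in H_N)\to1$ for data-independent sets $H_N$. Then $\Pr_f\{S_j(\hat f_{N_j})>j\}\to1$, so for large $j$,

$$\mathbb E\sup_{h\in H_{N_j}}|S_j(h)|\ge j/2.\tag{14}$$

Here $\sigma$ is a vector of independent random signs, independent of the seed.

It remains to compare (14) with $\omega_N$. Condition on the seed. In the definition of $\omega_N$, integrate out the signs of observations outside $R_j$ and the positions of the other observations within their cells. With $V_k=\sum_i\varepsilon_i1\{X_i\in\text{cell }k\}$, Jensen's inequality gives

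$$\omega_N(H_N)\ge\frac{\bar\varphi}{\sqrt N}\,\mathbb E\sup_{h\in H_N}\Big|\sum_kV_k\{v_k(h)-v_k\}\Big| .$$

The vector $(V_k)$ has the law of $(|V_k|)$ multiplied by independent random signs. By Jensen's inequality again, we may replace each $|V_k|$ by its mean. Since $\mathbb EV_k^2=Nu^d$ and $\mathbb EV_k^4\le4(Nu^d)^2$, Hölder's inequality gives $\mathbb E|V_k|\ge(Nu^d)^{1/2}/2$. Hence (14) yields $\omega_{N_j}(H_{N_j})\ge j/4$, and Definition 1 fails.

*The case $s\ge d/2$.* Here the rate itself fails. A Euclidean ball of radius $R$ in $\mathbb R^D$ has volume at most $(2\pi eR^2/D)^{D/2}$, and the density of $v$ is at most $\tau^{-D}$. By (11), for large $N$ every $L^2(Q)$ ball of radius $N^{-b''}$ has prior mass at most $e^{-D}$.

Since $D\ge N^{1-2a}$ and $b''>a$, we can choose $N=N_j$ so that any union of $\exp(N^{1-2b''})$ such balls has mass at most $2^{-j}$.

If a learner has error $O_P(N^{-b})$ at $f$, Proposition 1 gives $r_Q(f,N)<N^{-2b''}$ for all large $N$. Then $f$ is within $N^{-b''}$ of a code point with $\Delta(g)\le N^{1-2b''}$, and there are at most $\exp(N^{1-2b''})$ such points. By the Borel–Cantelli lemma, these $f$ form a null set. ∎

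### A.4 Proof of Theorem 3

Let $t_k$ be the temperatures and $r_k=r_P(f_k,t_k)$. In the second case $a_1>1/4$, because $\psi$ is increasing and $\psi(1/4)=1/4$. So $b_1=a_1$ is allowed in Theorem 1. In both cases the proof of that theorem gives

$$r_k\to0,\qquad t_kr_k/\sqrt N\to0,\qquad Nr_1r_2\to0.\tag{15}$$

The assumed bias bounds and the rates in Theorem 1 give $\sqrt N\,Pm_{\hat h}=o_P(1)$.

Let $H_N$ be the product of the two lists from Proposition 2. Its squared radius and log-cardinality are at most

$$\delta^2=M(r_1+r_2),\qquad L=M\{2+(t_1^2r_1+t_2^2r_2)/N\}.$$

Since $t_k=O(N)$,

$$\delta^2L\le CM^2\Big\{r_1+r_2+\frac{(t_1r_1)^2+(t_2r_2)^2}{N}+Nr_1r_2\Big\}.$$

By (15), we can let $M\to\infty$ so slowly that $\delta^2L\to0$ and $L/\sqrt N\to0$. Assumption 3 supplies the moment condition in (10) for each coordinate of $m_h-m_{h_0}$. Therefore the middle term of (4) is $o_P(1)$.

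Hoeffding's inequality and a union bound over $H_N$ give $\mathbb P_N\|\hat h-h_0\|^2=o_P(1)$. Since $\hat h-h_0$ is bounded, truncating the integrable variable $\Lambda^2$ then gives

$$\mathbb P_N\|A(\cdot;\hat h)-A(\cdot;h_0)\|^2+\mathbb P_N\|B(\cdot;\hat h)-B(\cdot;h_0)\|^2=o_P(1).\tag{16}$$

Thus $\mathbb P_NA(\cdot;\hat h)\to M_{\theta_0}$ in probability. Equation (4) yields $\sqrt N(\hat\theta_N-\theta_0)=-M_{\theta_0}^{-1}\mathbb G_Nm_{h_0}+o_P(1)$, which is the first half of (2).

For the second half, write $w_{iN}=\eta_i/\sum_l\eta_l$ with independent standard exponential $\eta_i$. Then

$$\sqrt N(\hat\theta_{N,BB}-\hat\theta_N)=-\Big\{\frac1N\sum_i\eta_iA(O_i;\hat h)\Big\}^{-1}\frac1{\sqrt N}\sum_i(\eta_i-1)\,m(O_i;\hat\theta_N,\hat h).$$

Condition on the data and the seeds. The matrix in braces has mean $\mathbb P_NA(\cdot;\hat h)$ and variance $O_P(1/N)$, so it converges to $M_{\theta_0}$. Replacing $m(O_i;\hat\theta_N,\hat h)$ by $m_{h_0}(O_i)$ changes the last sum by a centred term, whose conditional variance is $o_P(1)$ by (16) and the consistency of $\hat\theta_N$. The conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Lemma 2.9.5) completes the proof. ∎

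### A.5 Proof of Proposition 3

*First inequality.* Fix a learner for which the series defining $T_Q(J)$ is bounded on $\mathcal F$, and take its code. Put $\beta_j(f)=2^{j/2}\{r_Q(f,2^j)+2^{-j}\}$. Proposition 1, with $\rho_i\le|\mathbb I|$ for $i<J$, gives

$$\sum_{j\ge4J}\beta_j(f)\le C\sum_{i\ge0}(1+2^i\rho_i^2)\,2^{-\max(i,4J)/2}\le C\Big(\sum_{i\ge J}2^{i/2}\rho_i^2+2^{-J}\Big).\tag{17}$$

With the convention $0/0=0$, define

$$\Xi=\log\sum_{g,g'\in\mathcal D}\exp\Big\{\frac{W_Q(g-g')^2}{4\|g-g'\|_Q^2}-\Delta(g)-\Delta(g')\Big\}.$$

Then $\Xi\ge0$ and $\mathbb Ee^\Xi\le\sqrt2$. Bounding each term by the sum shows that, almost surely, for all $g,g'\in\mathcal D$ and $x>0$,

$$|W_Q(g-g')|\le x\|g-g'\|_Q^2+x^{-1}\{\Delta(g)+\Delta(g')+\Xi\}.\tag{18}$$

Choose $g_j(f)\in\mathcal D$ attaining $r_Q(f,2^j)$ to within $2^{-j}$. These points converge to $f$ in $L^2(Q)$. By (18) with $x=2^{j/2}$,

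$$|W_Q\{g_{j+1}(f)-g_j(f)\}|\le C\{\beta_j(f)+\beta_{j+1}(f)\}+2^{-j/2}\Xi .$$

Let $\|f-f'\|_Q\le\delta$. Sum this bound over $j\ge4J$ for both functions, and join $g_{4J}(f)$ to $g_{4J}(f')$ using (18) with $x=4^J$. Almost surely,

$$|W_Q(f-f')|\le C\Big[\sum_{j\ge4J}\{\beta_j(f)+\beta_j(f')\}+4^J\delta^2+4^{-J}\Xi\Big].$$

Take the supremum over a countable dense set of pairs, take expectations, and apply (17). The infimum over learners gives the claim.

*Second inequality.* Assume $w_Q<\infty$. By Sudakov's inequality, $\mathcal F$ is covered by $K$ balls of radius $\delta$ with centres in $\mathcal F$, where $\log K\le Cw_Q^2/\delta^2$.

The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) states that any $E\subset L^2(Q)$ has subsets $E_l$, $l\ge0$, with $|E_l|\le2^{2^l}$ and

$$\sup_{f\in E}\sum_{l\ge0}2^{l/2}\operatorname{dist}(f,E_l)\le C\,\mathbb E\sup_{f\in E}W_Q(f).$$

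Apply it to the part of $\mathcal F$ in each ball, where the right side is at most $Cw_Q(\delta)$. Give each point of $E_l$ weight $K^{-1}2^{-l-1-2^l}$ and normalize. This defines a code with $\Delta(g)\le\log K+2^{l+1}$ on $E_l$.

Fix $f$ and a ball containing it. Put $u_l=2^{l/2}\operatorname{dist}(f,E_l)$ and $\bar u_l=\sum_{i\ge0}2^{-|i-l|/2}u_i$, so that $\sum_l\bar u_l\le Cw_Q(\delta)$. We claim that

$$\sum_{j\ge J}2^{j/2}r_Q(f,2^j)\le C\big\{w_Q(\delta)+2^{-J/2}(1+\log K)\big\}.\tag{19}$$

If every $u_l$ vanishes, this follows by using $E_0$. Otherwise put $x_l=2^l/\bar u_l$, and note that $\sqrt2\le x_{l+1}/x_l\le2\sqrt2$. For $x=2^{j/2}$ and every $l$,

$$x\,r_Q(f,2^j)\le x^{-1}\log K+\bar u_l\,(x/x_l+2x_l/x).$$

If $x_l\le x<x_{l+1}$, the last term is at most $5\bar u_l$, and each $l$ is used by at most three values of $j$. If $x<x_0$, use $l=0$. The last term is then $\bar u_0x/x_0+2/x$, whose sum over these $j\ge J$ is at most $C(\bar u_0+2^{-J/2})$. This proves (19).

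Finally, use the estimator (6) for this code, with $t=c_0n$ at sample size $n$. Proposition 2 and Markov's inequality give $\rho_j^2\le4r_Q(f,c_02^j)\le Cr_Q(f,2^j)$. The result follows from (19). ∎

### A.6 Proof of Theorem 4 and a borderline example

A bounded class is $Q$-pre-Gaussian exactly when $w_Q<\infty$ and $w_Q(\delta)\to0$ as $\delta\to0$. By Giné and Zinn (1991), a bounded measurable class is uniformly Donsker exactly when these two properties hold uniformly over finitely supported $Q$. Parts 1 and 3 therefore follow from Proposition 3.

The same proposition shows that the condition in Part 2 is equivalent to

$$w_{Q_N}=O_P(1),\qquad\lim_{\delta\to0}\limsup_N{\Pr}^*\{w_{Q_N}(\delta)>\epsilon\}=0\quad(\epsilon>0).\tag{20}$$

We check that (20) is the Donsker property. Numbered results in the rest of this proof are from van der Vaart and Wellner (1996). Given the covariates, $W_{Q_N}(f)$ can be represented as $N^{-1/2}\sum_i\xi_if(X_i)$ with independent standard Normal $\xi_i$.

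Under either condition, $\mathcal F$ is totally bounded in $L^2(Q)$ and

$$\sup_{f,f'\in\mathcal F}\big|\|f-f'\|_{Q_N}^2-\|f-f'\|_Q^2\big|=o_P(1).\tag{21}$$

For a bounded Donsker class this is standard. Under (20), Sudakov's inequality makes the empirical covering numbers $O_P(1)$ at each fixed radius. The random entropy criterion (Theorem 2.4.3) then gives (21), and total boundedness follows. We may therefore replace empirical balls by $L^2(Q)$ balls in (20).

If $\mathcal F$ is Donsker, the multiplier central limit theorem and equicontinuity in mean (Theorem 2.9.2 and Lemma 2.3.11) give (20). Conversely, conditional Rademacher averages are at most $\sqrt{\pi/2}$ times the Gaussian ones. Thus (20) and symmetrization in probability (Lemma 2.3.7) give asymptotic equicontinuity of the empirical process. Together with total boundedness, this is the Donsker property. ∎

*Example.* Let $\chi_{lk}$, $1\le k\le2^l$, be the orthonormal Haar functions of level $l$ on $[0,1)$. For an interior point $u_0$ of $\mathbb I$ and small $c>0$, take

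$$\mathcal F=\Big\{u_0+c\sum_{l\ge1}\frac{2^{-l}}{l}\sum_{k=1}^{2^l}v_{lk}\chi_{lk}:\ |v_{lk}|\le1\Big\}.$$

Every member oscillates by at most $C2^{-L/2}/L$ on a dyadic interval of length $2^{-L}$. The regression histogram on these intervals, truncated to $\mathbb I$, therefore has squared risk at most $C(2^L/n+2^{-L}/L^2)$ for every $Q$ (Györfi et al., 2002, Chapter 4). Choosing $2^L\asymp\sqrt n/\log n$ gives the rate $n^{-1/4}(\log n)^{-1/2}$.

For uniform $Q$, however, $\mathbb E\sup_{\mathcal F}W_Q=c\sqrt{2/\pi}\sum_l1/l=\infty$. The class is not pre-Gaussian, and so is not Donsker. Part 1 of Theorem 1 still applies to it.

## References

Andrews, D. W. K. (1994). Asymptotics for semiparametric econometric models via stochastic equicontinuity. *Econometrica* 62, 43–72.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1034–1054.

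Barron, A. and Hengartner, N. (1998). Information theory and superefficiency. *Ann. Statist.* 26, 1800–1825.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81, 608–650.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S. and Sorrell, J. (2023). Stability is stable: connections between replicability, privacy, and adaptive generalization. *Proc. 55th ACM Symposium on Theory of Computing*.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.* 86, 1095–1122.

Chen, K. and Chiang, H. D. (2026). Cross-fitting-free debiased machine learning with multiway dependence. arXiv:2602.11333.

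Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. *Advances in Neural Information Processing Systems* 35.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Giné, E. and Zinn, J. (1991). Gaussian characterization of uniform Donsker classes of functions. *Ann. Probab.* 19, 758–782.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory* 64, 6967–6978.

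Lin, Z. and Han, F. (2026). Bootstrap consistency for general double/debiased machine learning estimators. arXiv:2604.17239.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62, 1349–1382.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pathak, R. and Zhivotovskiy, N. (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. Preprint.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56, 931–954.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* 9, 130–134.

Sabbagh, M. and Stephens, D. A. (2026). Bootstrap validity in Bayesian semi-parametric models. arXiv:2608.06670.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

van der Laan, M. J. (2017). A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. *Int. J. Biostat.* 13(2).

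van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1564–1599.

Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. *J. R. Statist. Soc. B* 87, 1025–1054.

Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory* 52, 1307–1321.
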